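# The lifetime of failed unlearning

Claude

*Autonomous unpublished manuscript*

## Abstract

When its strength is too large, the convergent unlearning algorithm (Plakhov & Semenov, 1994) ends in a synaptic matrix that stores nothing. We ask when this happens, and what the network remembers until then. For extensive pattern sets with a well-conditioned Hebb matrix and a mild nondegeneracy property, we prove that the breakdown comes at step $(T+o(1))N$, where $T$ is found from a linear Volterra equation. For unbiased random patterns at any load $\alpha<1$, and strength within $O(1/\log N)$ of $1/\alpha$, we also find the least stability parameter along the run. It turns out that a run which is going to fail can first store every pattern without error for order $N\log N$ consecutive steps.

## 1 INTRODUCTION

Unlearning (Hopfield et al, 1983) improves a Hebbian memory without showing it the patterns again. The version of Plakhov & Semenov (1994) comes with a convergence theorem. Given patterns $\xi^1,\dots,\xi^p\in\{\pm1\}^N$, it starts from the Hebb matrix $J^{(0)}=J^H=N^{-1}\sum_\mu\xi^\mu\xi^{\mu\top}$, draws independent uniform states $S^{(m)}\in\{\pm1\}^N$, and sets

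$$J^{(m+1)}=J^{(m)}-\varepsilon N^{-1}\,J^{(m)}S^{(m)}S^{(m)\top}J^{(m)}. \tag{1}$$

Let $\mathcal L$ be the span of the patterns, $s$ its dimension and $P$ the projector on it, and put $\tilde J=J/\|J\|_F$. For small $\varepsilon$, $\tilde J^{(m)}$ tends to $s^{-1/2}P$, the projector rule (Kanter & Sompolinsky, 1987). Semenov & Shuvalova (1995) studied the failed outcome

$$(C)\qquad \tilde J^{(m)}\to-\xi\xi^\top\quad\text{for a random unit vector }\xi .$$

They argued heuristically that for $p=\alpha N$ random patterns it occurs when $\varepsilon>1/\alpha$, and they showed that the limit supports no associative memory.

Less is known about finite times. The closest work is Plakhov (1994), where self-consistent equations for the large-$N$ spectrum are derived in order to optimize the rate of convergence. We know it only from its abstract, and claim no priority for the existence of a closed spectral flow. The limit $\varepsilon\to0$ of (1) gives the kernel $J^H(1+uJ^H)^{-1}$, whose retrieval properties have been studied in depth (Dotsenko et al, 1991; Fachechi et al, 2019; Stojnic, 2026). That kernel has no sampling noise and never fails. For the original rule of Hopfield et al, a window of perfect recall followed by a breakdown has been observed numerically (Benedetti et al, 2022).

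We have found no result on how long a failing run of (1) lives, or on whether it is of any use while it lives. For $\varepsilon\alpha>1$ a negative eigenvalue appears at the very first step, which suggests a quick end. In Section 2 we show that the run instead lives for a number of steps proportional to $N$, and compute the constant. In Section 3 we show that, for random patterns and $\varepsilon$ close enough to $1/\alpha$, the run is an error-free memory for most of its life. The same proof locates the onset of error-free storage for fixed $\varepsilon<1/\alpha$.

Below, $\|\cdot\|$ is the operator norm, $\langle G\rangle=N^{-1}\mathrm{Tr}\,G$, and $C$ is a constant that may change from line to line. Random quantities converge in probability, and "w.h.p." means with probability tending to one as $N\to\infty$.

## 2 THE TIME OF BREAKDOWN

In this section the patterns are deterministic and may be correlated. We assume:

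**(H1)** The nonzero eigenvalues of $J^H$ lie in a fixed compact subset of $(0,\infty)$, and its spectral distribution $\nu_N$ converges to a measure $\nu\ne\delta_0$.

**(H2)** The vectors $(e_i\pm e_j)/\sqrt2$, $i\neq j$, are at distance at least $d$ from $\mathcal L$, for a fixed $d>0$.

Both hold for unbiased random patterns with $0<\alpha<1$ (Lemma 4). Put $\alpha=\int\lambda\,d\nu=\lim p/N$ and $r=\nu((0,\infty))=\lim s/N$.

The *lifetime* $M$ of a run with outcome $(C)$ is the least $m$ such that $\|\tilde J^{(k)}+\xi\xi^\top\|_F\le e^{-N}$ for all $k\ge m$. For other runs $M=\infty$. Note that $\mathrm{Tr}\,J^{(m)}>0$ implies $M>m$.

Let

$$g_n(u)=\int\Big(\frac{\varepsilon\lambda}{1+u\varepsilon\lambda}\Big)^n d\nu(\lambda),\qquad c=g_1(0)=\varepsilon\alpha .$$

Define $U(x)$ by $g_1(U(x))=c-x$, and put $h=U'=1/g_2(U)$. Let $f$ be the unique continuous solution of

$$f(x)+\int_0^x\frac{f(y)\,dy}{(1-x+y)^2}=h(x),\qquad 0\le x<\min(c,1), \tag{2}$$

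and put $t(x)=\int_0^xf$. By Gronwall's inequality, $f$ depends continuously on $(\nu,\varepsilon)$, uniformly on compact intervals.

If $c>1$, then $f$ has a first zero $x_*\in(0,1)$. Otherwise the integral in (2) would diverge as $x\to1$, while $h(1)$ is finite.

**Theorem 1.** *Assume (H1) and (H2), and fix $\varepsilon$ with $c=\varepsilon\alpha>1$.*

*(i) For $x<x_*$ and $m=\lfloor Nt(x)\rfloor$,*

$$\varepsilon\langle J^{(m)}\rangle\to c-x,\qquad \varepsilon^2\langle (J^{(m)})^2\rangle\to 1/f(x).$$

*Hence the overlap $\mathrm{Tr}(\tilde J^{(m)}s^{-1/2}P)$ with the projector rule tends to $(c-x)\sqrt{f(x)/r}$.*

*(ii) $M/N\to T:=t(x_*)$.*

*(iii) $T\le r/(c(c-1))$. For fixed $\nu$, one has $T\sim r/(c-1)$ as $c\downarrow1$, and $T\sim\tau/(\varepsilon^2\int\lambda^2d\nu)$ as $\varepsilon\to\infty$, with a universal constant $\tau\approx0.35$.*

The proof has three ingredients: an analysis of (2), a change of variables that turns (1) into an approximate martingale, and a description of the final collapse.

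We begin with (2). Put $z=c-x$. Since $g_n(u)=\int_{\lambda>0}(u+1/(\varepsilon\lambda))^{-n}d\nu$, (H1) gives, for $\varepsilon$ in a compact subset of $(0,\infty)$,

$$C^{-1}\le z^2h\le r,\qquad z^2h=r+O(z),\qquad zU=r+O(z). \tag{3}$$

Moreover $z^2h=g_1^2/g_2$ is nondecreasing in $x$, because $g_n'=-ng_{n+1}$ and $g_1g_3\ge g_2^2$.

**Lemma 1.** *Take a convergent sequence of pairs $(\nu,\varepsilon)$, with supports as in (H1) and $\lim c\in(0,1]$. Let $X<\min(c,1)$ satisfy $z:=c-X\to0$ and $1-X\ge\eta z$, with $\eta\in(0,1]$ fixed. Then $f/h$ is eventually bounded below on $[0,X]$ by a positive constant, and*

$$t(X)\sim U(X)\sim\frac rz,\qquad \frac{h(X)}{f(X)}-1\sim z+\frac{h(0)}{r}\,\frac{z^2}{1-X}. \tag{4}$$

*Proof.* For the limiting pair $c\le1$, so $(1-x)^2h$ is nondecreasing. Multiply (2) by $(1-x)^2$ and differentiate. The kernel $(1-x)^2/(1-x+y)^2$ decreases in $x$, so $F=(1-x)^2f$ satisfies $F'+F\ge0$ as long as $f\geq 0$. The limiting $f$ is therefore positive throughout its domain. (This is a continuous analogue of the argument of Kaluza, 1928.) Thus for each $\gamma>0$, $f/h$ is eventually bounded below where $c-x\ge\gamma$.

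For $x\le X$ we have $1-x\ge\eta(c-x)$. As long as $f\ge0$ we also have $f\le h$. Splitting the integral in (2) at $y=c/2$ then gives

$$0\le h(x)-f(x)\le\frac C{1-x}+\frac C{c-x}\le C'(c-x)h(x).$$

So $f$ cannot vanish where $c-x\le1/(2C')$, and there $f\ge h/2$. This proves the lower bound. It also gives $f(y)=r(c-y)^{-2}(1+O(c-y))$, whence $t(X)\sim r/z$.

In the integral $h(X)-f(X)$, the range $y\le\gamma$ contributes $h(0)/(1-X)$ and the range $c-y\le\gamma$ contributes $r/z$. Both statements hold up to an additive $O_\gamma(1)$ and a relative error that vanishes with $\gamma$. The remaining range contributes $O_\gamma(1)$. Division by $f(X)\sim r/z^2$ gives (4). ∎

We next reformulate the algorithm. Put $B_m=\varepsilon J^{(m)}$ and $\phi_u(B)=B(1+uB)^{-1}$. Suppose that $u\ge0$ and $1+uB>0$, and let $\Psi=\phi_u(B)$ and $B'=B-N^{-1}BSS^\top B$. The Sherman–Morrison formula gives

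$$\phi_u(B')=\Psi-\frac\omega N\Psi SS^\top\Psi,\qquad \frac1\omega=1-N^{-1}S^\top(B-\Psi)S, \tag{5}$$

and $1+uB'>0$ if $\omega>0$. So $\phi_u(B)$ also performs an unlearning step, with strength $\omega$. We shall lower $u$ at the rate that cancels the mean of this step. This is the method of characteristics of random matrix theory (see von Soosten & Warzel, 2019), and is akin to the moving barrier of Batson et al (2012).

For the next statement, $c,U,h,f,t$ are computed from $\nu_N$, and $\varepsilon$ may vary with $N$ in a compact subset of $(0,\infty)$. Call $X=X_N$ *regular* if, for a fixed $\eta\in(0,1]$,

$$f\ge\eta h\ \text{ on }[0,X],\qquad 1-X\ge\eta(c-X),\qquad c-X\ge\eta/\log N .$$

For $m\le\bar m:=\lfloor Nt(X)\rfloor=O(N\log N)$ define $x_m$ by $t(x_m)=m/N$. For $k\le m$ put

$$u_{km}=\int_{x_k}^{x_m}\frac{f(y)\,dy}{1-x_m+y},\qquad \frac1{v_{km}}=h(x_m)-\int_0^{x_k}\frac{f(y)\,dy}{(1-x_m+y)^2},\qquad \Phi_{km}=\phi_{u_{km}}(B_k).$$

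For $k<m$ put $w_{km}=N(u_{km}-u_{k+1,m})$ and $\Psi_{km}=\phi_{u_{k+1,m}}(B_k)$.

Equation (2) is the derivative of $\int_0^xf(y)(1-x+y)^{-1}dy=U(x)$, so $u_{0m}=U(x_m)$. As $k$ goes from $0$ to $m$, the matrix $\Phi_{km}$ therefore goes from the deterministic kernel $D_m:=\phi_{U(x_m)}(B_0)$ to $B_m$. At the same time $v_{km}$ increases from $1/h(x_m)$ to $1/f(x_m)$.

We write $Y=O_\prec(y)$ if, for all $\gamma,K>0$ and large $N$, one has $\Pr(|Y|>N^\gamma y)\le N^{-K}$, uniformly in all indices.

**Proposition.** *Assume (H1) and let $X$ be regular. For $k\le m\le\bar m$ and deterministic unit vectors $a,b$,*

$$\|\Phi_{km}\|=O_\prec(1),\quad \langle\Phi_{km}\rangle=c-x_m+O_\prec(N^{-1}),\quad \langle\Phi_{km}^2\rangle=v_{km}+O_\prec(N^{-1/2}), \tag{6}$$

$$a^\top\Phi_{km}^2b=h(x_m)v_{km}\,a^\top D_m^2b+O_\prec(N^{-1/2}), \tag{7}$$

$$a^\top\Phi_{km}b=a^\top D_mb-\sum_{j<k}\frac{w_{jm}}N\,a^\top\Psi_{jm}\big(S^{(j)}S^{(j)\top}-1\big)\Psi_{jm}b+O_\prec(N^{-1}). \tag{8}$$

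*The sum in (8) is $O_\prec(N^{-1/2})$, and $\|\Psi_{km}-\Phi_{km}\|=O_\prec(N^{-1})$.*

*Proof. Deterministic bounds.* Since $x_{k+1}-x_k\le C/N$,

$$\frac1{w_{km}}=1-x_m+x_k+O(N^{-1}),\qquad \frac1{v_{km}}-\frac1{v_{k+1,m}}=\frac{w_{km}^2}N+O\Big(\frac{\log^3N}{N^{2}}\Big). \tag{9}$$

Also $1\le w_{km}\le C\log N$ and $(c-x_m)^2\le v_{km}\le C(c-x_m)^2$. Treating the cases $x_k\le c/2$ and $x_k>c/2$ separately, we get $w_{km}(c-x_m)\le C(c-x_k)$. With $\beta_k=(c-x_k)^2/N$ it follows that

$$\frac{w_{km}^2v_{km}}N\le C\beta_k,\qquad \sum_{k<\bar m}\beta_k\le \frac CN+\int_0^X(c-y)^2f(y)\,dy\le C. \tag{10}$$

*Stopping.* Fix a small $\gamma>0$. Let $O_*(y)$ denote a number or matrix of norm at most $N^{C_0\gamma}y$ for large $N$, where $C_0$ is an absolute constant. Put $E_{km}=\langle\Phi_{km}\rangle-c+x_m$. Stop at the first $k$ for which, for some $m\in[k,\bar m]$, one of the following fails:

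$$1+u_{km}B_k>0,\quad \|\Phi_{km}\|\le N^\gamma,\quad |E_{km}|\le N^{-1/2},\quad |\langle\Phi_{km}^2\rangle-v_{km}|\le N^{-1/4}. \tag{11}$$

At $k=0$ all four hold, the last two with zero error. Consider a step $k<m$ before stopping. We drop the indices, write $\Phi'=\Phi_{k+1,m}$, and let $\mathbb E$ average over $S=S^{(k)}$.

The Hanson–Wright inequality (Rudelson & Vershynin, 2013) gives $\Pr(|S^\top GS-\mathrm{Tr}\,G|>y\|G\|_F)\le2e^{-y/C}$ for any fixed $G$ and $y\ge1$. Apply it with $y=N^\gamma$, for all $m$, to $B_k-\Psi$, $\Psi^2$, $\Psi^3$ and $\Psi^iab^\top\Psi^j$ with $i,j\in\{1,2\}$. If one of these bounds fails we also stop, and discard that step. This has probability smaller than any power of $N$, so it has a negligible effect on the means of the polynomials in $S$ below.

*One step.* We have $\Psi=\Phi(1-w\Phi/N)^{-1}=\Phi+w\Psi^2/N+O_*(N^{-2})$. Put

$$\zeta=N^{-1}S^\top(B_k-\Psi)S-\langle B_k-\Psi\rangle=O_*(N^{-1/2}).$$

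Since $B_k=\Phi_{kk}$, (5) and (9) give

$$\omega=w+w^2(E_{kk}-E_{km}+\zeta)+O_*(N^{-1})=w+O_*(N^{-1/2}).$$

In particular $\omega>0$, so the first condition in (11) persists. The matrix $\mathbb E[\zeta SS^\top]$ is $2/N$ times the off-diagonal part of $B_k-\Psi$, and so is $O_*(N^{-1})$. Also $\|\mathbb E[Z SS^\top]\|\le\sup|Z|$ for any scalar $Z$. Therefore

$$\mathbb E\Phi'=\Phi-\frac{w^2}N(E_{kk}-E_{km})\Psi^2+O_*(N^{-2}). \tag{12}$$

*The trace.* By (5), the increments of $E_{km}$ in $k$ are $O_*(N^{-3/2})$. Azuma's inequality, (10) and (12) give, with overwhelming probability and up to and including the stopping time,

$$\max_m|E_{km}|\le O_*(N^{-1})+C\sum_{j<k}\beta_j\max_m|E_{jm}|.$$

By Gronwall's inequality, $E_{km}=O_*(N^{-1})$.

The increment of $a^\top\Phi b$ differs from the corresponding term of (8) by $O_*(N^{-3/2})$. By (12), this difference has conditional mean $O_*(N^{-2})$. Azuma's inequality gives (8), with $O_*$ in place of $O_\prec$. It also bounds the sum in (8), whose terms are $O_*(N^{-1})$.

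*The square.* Put $Q_n=N^{-1}S^\top|\Psi|^nS$. Squaring (5) gives

$$\Phi'^2=\Phi^2+\frac{2w}N\Psi^3-\frac\omega N\big(\Psi^2SS^\top\Psi+\Psi SS^\top\Psi^2\big)+\frac{\omega^2Q_2}N\Psi SS^\top\Psi+O_*(N^{-2}).$$

Taking traces, $\langle\Phi'^2\rangle=\langle\Phi^2\rangle+w^2\langle\Phi^2\rangle^2/N+O_*(N^{-3/2})$. So $1/\langle\Phi^2\rangle$ decreases by $w^2/N+O_*(N^{-3/2})$ per step. Comparison with (9) gives $\langle\Phi^2\rangle=v+O_*(N^{-1/2})$.

Taking means instead, $\mathbb E\Phi'^2=(1+w^2v/N)\Phi^2+O_*(N^{-3/2})$. Thus $a^\top\Phi^2b/v$ has increments $O_*(N^{-1})$ with conditional means $O_*(N^{-3/2})$. This gives (7), again with $O_*$.

*The norm.* It remains to exclude an early explosion of a single eigenvalue. Fix an even $q$ and expand $\mathrm{Tr}\,\Phi'^q$ using (5). The terms with one rank-one factor add up to $-q\omega N^{-1}S^\top\Psi^{q+1}S$.

A term with $j\ge2$ such factors is bounded by $\omega^jQ_{n_1}\cdots Q_{n_j}$, where $n_i\ge2$ and $\sum n_i=q+j$. The $Q_n$ are the moments of a probability measure, and $1/2\le\omega\le2w$, $Q_2\le2v$. By Hölder's inequality and (10), the term is at most

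$$\omega^jQ_2^{j-1}Q_{q+2-j}\le C_qN\beta_k(1+Q_q).$$

Replacing $\omega$ by $w$ in the linear term costs $q\,O_*(N^{-1/2})Q_q$, which obeys the same bound. Hence

$$\mathbb E\,\mathrm{Tr}\,\Phi'^q\le\mathrm{Tr}\,\Psi^q-\frac{qw}N\mathrm{Tr}\,\Psi^{q+1}+C_q\beta_k(N+\mathrm{Tr}\,\Psi^q).$$

The first two terms add up to at most $\mathrm{Tr}\,\Phi^q$, because $\Phi=\Psi(1+w\Psi/N)^{-1}$ and $(1+y)^{-q}\ge1-qy$. Also $\mathrm{Tr}\,\Psi^q\le2\mathrm{Tr}\,\Phi^q$. So the mean of the stopped process $N+\mathrm{Tr}\,\Phi^q$ grows by a factor of at most $1+C_q\beta_k$ per step, and by (10) it stays below $C_qN$. The probability of stopping through the second condition in (11) is therefore at most $C_q\bar mN^{1-q\gamma}$, with $q$ arbitrary.

For small $\gamma$ we have improved the last two conditions in (11). Stopping thus has probability smaller than any power of $N$. Since $\gamma$ is arbitrarily small, the Proposition follows. ∎

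We turn to the collapse. We prove convergence to $(C)$ directly, because a negative eigenvalue does not imply it without some condition such as (H2). For example, take $N=2$, patterns $(1,1)$ and $(1,-1)$, and $\varepsilon>1$. Each step applies $\lambda\mapsto\lambda-\varepsilon\lambda^2$ to one of the two eigenvalues, chosen by a fair coin. Both become negative, and they coincide infinitely often.

**Lemma 2.** *Under (H2) there is $\delta\in(0,1)$, depending only on $d$, such that $\Pr(|a^\top S|<\delta)\le3/8$ for every unit vector $a\in\mathcal L$.*

*Proof.* Order the coordinates so that $|a_1|\ge|a_2|\ge\dots$, and put $\sigma^2=\sum_{i\ge3}a_i^2$. If $|a_3|\ge\delta$, at most three of the eight sums $\pm a_1\pm a_2\pm a_3$ lie in any open interval of length $2\delta$ (Erdős, 1945). If $|a_3|<\delta$ and $\sigma\ge K\delta$, with $K$ a large absolute constant, apply the Berry–Esseen theorem to $\sum_{i\ge3}a_iS_i$.

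Finally let $\sigma<K\delta$. By (H2), $(|a_1|-|a_2|)^2/2+\sigma^2\ge d^2$. For small $\delta$ this forces $|a_1|-|a_2|\ge d$, and Chebyshev's inequality bounds the probability by $\sigma^2/(d-\delta)^2\le3/8$. ∎

**Lemma 3.** *Assume (H1) and (H2), with $\varepsilon$ bounded. Suppose $A_m:=B_m/N$ has an eigenvalue at most $-1/n$, where $n\ge\sqrt N$. Then, conditionally on the past, w.h.p. $M\le m+(1+o(1))n$.*

*Proof.* Let $-\Lambda_k$ be the least eigenvalue of $A_k$, let $a_k\in\mathcal L$ be a corresponding unit eigenvector, and put $Z_k=a_k^\top S^{(k)}$. Testing (1) on $a_k$ gives

$$\Lambda_{k+1}\ge\Lambda_k+\Lambda_k^2Z_k^2. \tag{13}$$

Fix a small $\gamma>0$. While $\Lambda_k\le\gamma$, each step lowers $1/\Lambda_k$ by at least $Z_k^2/(1+\gamma Z_k^2)$. This variable is bounded, and its conditional mean is at least $1-3\gamma$. So w.h.p. $\Lambda_k$ exceeds $\gamma$ within $n/(1-4\gamma)$ steps.

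Call a step *good* if $|Z_k|\ge\delta$. A bounded number of good steps now gives $\delta^2\Lambda_k\ge e$, and w.h.p. this takes at most $\log N$ steps. Restart the count of steps there.

Since $A_k\le\varepsilon J^H/N\le1$, we can write $A_k=-\Lambda_ka_ka_k^\top+R_k$ with $R_ka_k=0$ and $\lambda_k:=\max(1,\|R_k\|)\le\Lambda_k$. The second least eigenvalue of $A_{k+1}$ is at least the minimum of its Rayleigh quotient on any hyperplane. The hyperplane $a_k^\perp$ gives $\lambda_{k+1}\le2N\lambda_k^2$.

At a good step, use $(A_kS^{(k)})^\perp$ instead. The quadratic forms of $A_{k+1}$ and $A_k$ agree there, and its unit vectors $b$ satisfy $|a_k^\top b|\le\sqrt N\lambda_k/(\delta\Lambda_k)$. This gives $\lambda_{k+1}\le2N\lambda_k/\delta^2$, whereas (13) gives $\delta^2\Lambda_{k+1}\ge(\delta^2\Lambda_k)^2$.

Put $L=\log(\delta^2\Lambda_0)\ge1$. If $G$ of the first $k$ steps are good, then

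$$\log\Lambda_k\ge2^GL,\qquad \log\lambda_k\le 2^{k-G}L\cdot C(k+1)\log N .$$

By Lemma 2, w.h.p. $G\ge0.6k$ for all $k\ge\log^2N$. For these $k$ we get $\Lambda_k\ge\exp(2^{0.6k})$ and $\lambda_k\le\Lambda_k^{1/4}$. Finally, dropping the index $k$,

$$\|A_{k+1}+(\Lambda+\Lambda^2Z^2)aa^\top\|_F\le\sqrt N\lambda+2\Lambda|Z|\sqrt N\lambda+N\lambda^2\le3N\Lambda^{-1/4}(\Lambda+\Lambda^2Z^2).$$

So the normalized matrices at steps $k$ and $k+1$ both lie within $6N\Lambda_k^{-1/4}$ of $-a_ka_k^\top$. The sum of these distances over $k\ge\log^2N$ is $o(e^{-N})$. Thus $(C)$ holds, with the accuracy required in the definition of $M$. ∎

*Proof of Theorem 1.* Every fixed $X<x_*$ is regular for large $N$, by the continuity of $f$ in $\nu$. So (6) with $k=m$ gives (i). The trace at that step is positive, so $M>\lfloor Nt(x)\rfloor$ w.h.p.

We have $\|B_m\|^2\ge\langle B_m^2\rangle\to1/f(x)$ and $B_m\le B_0\le C$. For $x$ near $x_*$, w.h.p. $B_m$ must therefore have an eigenvalue below $-1/(2\sqrt{f(x)})$. Lemma 3 gives $M/N\le t(x)+3\sqrt{f(x)}$ w.h.p. Letting $x\uparrow x_*$ proves (ii).

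For (iii), let $S=S^{(0)}$ and $c'=N^{-1}S^\top B_0S=\varepsilon p/N+O_\prec(N^{-1/2})$. The contraction identity of Semenov & Shuvalova (1995), which is immediate from (1), reads $S^\top A_1S=-c'(c'-1)$. Since $A_1=PA_1P$ and $|PS|^2/s\to1$, Lemma 3 gives w.h.p.

$$M\le(1+o(1))\frac{s}{c'(c'-1)}. \tag{14}$$

Hence $T\le r/(c(c-1))$. As $c\downarrow1$, Lemma 1 with $z=(c-1)/(1-\eta)$ gives $T\ge(1-\eta-o(1))\,r/(c-1)$ for every $\eta\in(0,1)$.

As $\varepsilon\to\infty$, $h/h(0)\to1$ uniformly on $[0,1]$, and $1/h(0)=\varepsilon^2\int\lambda^2d\nu$. So $f/h(0)$ tends to the solution $f_\infty$ of $\int_0^xf_\infty(y)(1-x+y)^{-1}dy=x$. Substituting $f_\infty=1-\sum_{n\ge1}\pi_nx^n/n!$ gives $n!=\sum_{j=1}^n\pi_j(n-j)!$. This is the recursion for the numbers $1,1,3,13,71,\dots$ of indecomposable permutations. The series thus converges for $x<1$, and $f_\infty$ is strictly decreasing. Its zero is near $0.58$, and $\tau$ is its integral up to that zero. ∎

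## 3 RETRIEVAL PROPERTIES BEFORE THE BREAKDOWN

Let the $\xi_i^\mu$ now be independent fair signs, with $p/N\to\alpha\in(0,1)$. Self-interactions are excluded during retrieval, so the stability parameters are

$$\kappa_i^\mu(m)=\xi_i^\mu\sum_{j\ne i}J_{ij}^{(m)}\xi_j^\mu .$$

The memory is *error-free* if all of them are positive, so that every pattern is a fixed point. The Hebb matrix achieves this only for $p$ up to about $N/(4\log N)$ (McEliece et al, 1987). Put

$$\ell=\frac{4\log N}{(1-\alpha)^2},\qquad V(\rho)=\frac1\rho\Big(1+\frac1{(1+\alpha)(1-\theta\rho)}\Big).$$

**Theorem 2.** *Let $\varepsilon p/N=1+\theta/\ell$, with $\theta\in\mathbf R$ fixed.*

*(i) If $\theta>0$, the run fails w.h.p., and $M/(p\ell)\to1/\theta$.*

*(ii) If $m/(p\ell)\to\rho\in(0,\infty)$ and $\theta\rho<1$, then*

$$\frac{\varepsilon m}N\,\min_{i,\mu}\kappa_i^\mu(m)\to(1-\alpha)\big(1-\sqrt{V(\rho)}\big).$$

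*(iii) If $V<1$ on a compact interval of such $\rho$, then w.h.p. the memory is error-free at all steps $m$ with $m/(p\ell)$ in that interval.*

*For fixed $\varepsilon\in(0,1/\alpha)$, statements (ii) and (iii) hold for all $\rho>0$, with $V(\rho)=1/\rho$.*

For $\theta>0$, the set $\{\rho<1/\theta:V(\rho)<1\}$ is nonempty exactly when

$$\theta<\theta_c=\frac{\sqrt{2+\alpha}-1}{\sqrt{2+\alpha}+1}.$$

It is then the interval with endpoints

$$\rho_\pm=\frac{1+\theta\pm\sqrt{(1-\theta)^2-4\theta/(1+\alpha)}}{2\theta}.$$

The square root is the fraction of the lifetime that this interval occupies, and it tends to one as $\theta\downarrow0$. For fixed $\varepsilon<1/\alpha$, the threshold is $4p\log N/(1-\alpha)^2$ steps whatever the strength. To leading order, a larger subcritical strength buys no speed.

We first record what is needed about the patterns.

**Lemma 4.** *W.h.p. (H1) and (H2) hold, with $r=\alpha$ and $\int\lambda^2d\nu=\alpha(1+\alpha)$. Moreover, uniformly in the indices, $P_{ij}=\alpha\delta_{ij}+o(1)$ and $N^{-1}\xi^{\mu\top}\xi^{\mu'}=\delta_{\mu\mu'}+o(1)$. For $D=\phi_U(B_0)$, uniformly in $U\ge C^{-1}\log N$,*

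$$\|UD-P\|=o(1),\qquad e_i^\top(UD)^n\xi^\mu=\xi_i^\mu+o(1)\quad(n=1,2). \tag{15}$$

*Proof.* Let $\chi_i=(\xi_i^\mu)_{\mu\le p}$, $\Gamma=N^{-1}\sum_i\chi_i\chi_i^\top$ and $\Gamma_i=\Gamma-N^{-1}\chi_i\chi_i^\top$. The spectrum of $\Gamma$ follows the Marchenko–Pastur law, and its extreme eigenvalues tend to $(1\pm\sqrt\alpha)^2$ (Bai & Yin, 1993). This gives (H1) and the values of $r$ and the second moment.

All the $\Gamma_i$ are bounded below as well. To see this, split the sites into $K$ nearly equal blocks with $1-1/K>\alpha$, and apply the same theorem with each block deleted. For $\sigma\in[0,1]$,

$$\chi_i^\top(\Gamma+\sigma)^{-1}=\frac{\chi_i^\top(\Gamma_i+\sigma)^{-1}}{1+N^{-1}\chi_i^\top(\Gamma_i+\sigma)^{-1}\chi_i}, \tag{16}$$

where $\chi_i$ is independent of $\Gamma_i$.

Now $P_{ij}=N^{-1}\chi_i^\top\Gamma^{-1}\chi_j$. Hoeffding's inequality bounds the off-diagonal entries through (16), and bounds the pattern overlaps directly. By Hanson–Wright and interlacing, the denominators in (16) at $\sigma=0$ all equal $1+N^{-1}\mathrm{Tr}\,\Gamma^{-1}+o(1)$. So every $P_{ii}$ is within $o(1)$ of the average $p/N$. Then $|P(e_i\pm e_j)|^2/2\to\alpha<1$, which gives (H2).

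Apply Hoeffding's inequality to $\chi_i^\top(\Gamma_i+\sigma)^{-n}e_\mu$ for $n=1,2$, on a grid of $\sigma$ with mesh $1/N$. By (16), the function $e_i^\top(J^H+\sigma)^{-1}\xi^\mu=\chi_i^\top(\Gamma+\sigma)^{-1}e_\mu$ and its derivative in $\sigma$ are $O(\sqrt{\log N})$ on $(0,1]$. Since $UD=1-\sigma(J^H+\sigma)^{-1}$ with $\sigma=1/(\varepsilon U)=O(1/\log N)$, we obtain (15). ∎

*Proof of Theorem 2.* Condition on patterns with these properties. Choose $\rho'>\rho$ with $\theta\rho'<1$; for fixed $\varepsilon<1/\alpha$, any $\rho'>\rho$ will do. By Lemma 1, $X=c-1/(\rho'\ell)$ is regular and $Nt(X)>m$. Applying Lemma 1 at $x_m$, and writing $U,h,f$ for the values there, we get

$$c-x_m\sim\frac1{\rho\ell},\qquad U\sim\frac mN,\qquad \frac{\alpha h}{U^2}\to1,\qquad \frac hf-1\sim\frac{V(\rho)}\ell . \tag{17}$$

Here we used $h(0)/r\to1/(1+\alpha)$ and $(1-x_m)/(c-x_m)\to1-\theta\rho$. For fixed $\varepsilon<1/\alpha$, the last term of (4) is negligible instead.

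By (6), $\mathrm{Tr}\,J^{(m)}>0$ w.h.p. for every $\rho<1/\theta$. The derivation of (14) still applies, because $c'-1\sim\theta/\ell$. Together these prove (i).

*The stability parameters as a martingale.* For $k<m$ put $a_i=U\Psi_{km}e_i$ and $b_\mu=U\Psi_{km}\xi^\mu/\sqrt N$. By (8) and (15), uniformly in $i$ and $\mu$,

$$\varepsilon U\kappa_i^\mu(m)=1-\alpha+Y_{i\mu}+o(1), \tag{18}$$

where $Y=\sum_{k<m}Y^{(k)}$ and

$$Y^{(k)}_{i\mu}=-\frac{\xi_i^\mu w_{km}}{U\sqrt N}\Big[(a_i^\top S^{(k)})(b_\mu^\top S^{(k)})-a_i^\top b_\mu\Big].$$

Since $1\le hv_{km}\le h/f\to1$, the Proposition and Lemma 4 give

$$a_i^\top a_j=\alpha\delta_{ij}+o(1),\quad b_\mu^\top b_{\mu'}=\delta_{\mu\mu'}+o(1),\quad a_i^\top b_\mu=o(1),\quad \|b_\mu\|_\infty=o(1).$$

These estimates and (18) fail with probability smaller than any power of $N$. We stop the martingale at the first $k$ at which one of the four estimates fails.

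For fixed vectors, the covariance of $(a^\top S)(b^\top S)$ and $(a'^\top S)(b'^\top S)$ is

$$(a^\top a')(b^\top b')+(a^\top b')(a'^\top b)-2\sum_na(n)b(n)a'(n)b'(n).$$

The conditional covariance of $Y^{(k)}$ therefore has entries

$$\frac{\alpha w_{km}^2}{U^2N}\big(\delta_{ij}\delta_{\mu\mu'}+o(1)\big). \tag{19}$$

By (9) and (17), the prefactors add up to $(1+o(1))\,\alpha(h-f)/U^2\sim V/\ell$. Each coordinate of $Y^{(k)}$ is conditionally subexponential on the scale $w_{km}/(U\sqrt N)\le C/\sqrt N$. In particular $\mathbb E\|Y^{(k)}\|_\infty^3\le CN^{-3/2}\log^3N$.

*The minimum.* We use Lindeberg's method with a smoothed minimum, as in Chatterjee (2005) and Chernozhukov et al (2013). Fix $L$, put $\beta=L\log N$, and let

$$H(Y)=-\beta^{-1}\log\sum_{i,\mu}e^{-\beta Y_{i\mu}} .$$

This is within $2/L$ of $\min Y_{i\mu}$. Let $F$ be a test function with three bounded derivatives. The absolute values of the second partial derivatives of $F\circ H$ add up to at most $C\beta$, and those of the third to at most $C\beta^2$.

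Replace the $Y^{(k)}$ one at a time, starting from the last, by independent centered Gaussian vectors whose covariance is (19) without the $o(1)$. When $Y^{(k)}$ is replaced, the other summands are independent of $S^{(k)}$, so the first-order Taylor terms have mean zero. The total change in $\mathbb EF(H)$ is at most

$$C\beta\cdot o(1/\ell)+C\beta^2mN^{-3/2}\log^3N=o(1).$$

After the replacement we have $Np$ independent Gaussians of variance $(1+o(1))V/\ell$. Their minimum is asymptotic to $-\sqrt{2V\log(Np)/\ell}$, which tends to $-(1-\alpha)\sqrt V$. Letting $L\to\infty$ and using (18) proves (ii).

*All steps at once.* The estimates above are uniform for $\rho$ in compact sets. Bernstein's inequality for martingales and (19) give, for fixed $y>0$,

$$\Pr(Y_{i\mu}<-y)\le\exp\big(-(1+o(1))\,y^2\ell/(2V)\big).$$

If $V<1$ on the interval, choose $y<1-\alpha$ and $\gamma\in(0,1)$ so that this is at most $N^{-2-2\gamma}$. A union bound shows that w.h.p. all $\varepsilon U\kappa_i^\mu$ exceed a positive constant on a grid of steps with spacing $N^{1-\gamma}$.

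By (1) and (6), the increments of $e_i^\top B_k\xi^\mu$ are $O_\prec(N^{-1/2})$. Their conditional means are $-N^{-1}e_i^\top B_k^2\xi^\mu=O_\prec(N^{-1})$, by (7) and (15). The increments of $e_i^\top B_ke_i$ are $O_\prec(N^{-1})$. By Azuma's inequality, each $\kappa_i^\mu$ moves by $O_\prec(N^{-\gamma/2})=o(1/U)$ between grid points. This proves (iii). ∎

## 4 CONCLUSION

Under (H1) and (H2), a failing run of the convergent unlearning algorithm follows a deterministic trajectory, given by the linear equation (2), and collapses when the solution reaches zero. Near the critical strength it lives for about $s/(\varepsilon\alpha-1)$ steps. For unbiased random patterns and $\varepsilon p/N=1+\theta/\ell$ with $0<\theta<\theta_c$, the run stores every pattern exactly during a definite fraction of that time, so the breakdown can be avoided by stopping. We have not treated basins of attraction, Hebb matrices with unbounded spectrum such as those of biased patterns, or the distribution of the final vector $\xi$.
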